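# TrustHash: Stochastic Algorithms for W-Type Regularized Deep Hashing without Structural Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep hashing trains a network whose outputs are rounded to binary codes, and W-type regularizers pull these outputs toward $\pm1$. The resulting objective is in general neither smooth nor weakly convex. Li, Wang and Cui solved a convexified version with $O(\varepsilon^{-3})$ stochastic gradients and as many forward passes over the $n$ training samples. Their guarantee for the original objective contains a structural error that need not vanish. We remove this error for every Lipschitz regularizer. With the same oracles and weaker assumptions on the loss and the network, our algorithm finds a near-stationary point of the original objective using $O(\min\{\varepsilon^{-3},\,n+\sqrt n\,\varepsilon^{-2}\})$ stochastic gradients and passes. Without passes, $O(\min\{\varepsilon^{-4},\,n\varepsilon^{-2}\})$ sample evaluations suffice. We prove lower bounds that match the gradient count in the first result and the evaluation count in the second. The steps have closed form for the squared and log-cosh regularizers, and for the $\ell_1$ regularizer with outputs in $[-1,1]$. In general a step solves a nonconvex model problem, and we show that near-stationarity is then NP-hard to attain.

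**Keywords:** nonconvex nonsmooth optimization, deep hashing, Jacobian sketching, oracle complexity, lower bounds.

**MSC codes:** 90C26, 90C15, 90C60, 68T07.

## 1. Introduction

Image retrieval at scale relies on short binary codes, which are cheap to store and compare. In deep hashing, a network with parameters $x$ maps the $i$th image to $\mathcal D_i(x)\in\mathbb R^d$, and the code is the sign of this output. A W-shaped penalty $\phi$, vanishing at $\pm1$, limits the damage done by rounding. Training then amounts to
$$
\min_{x\in\mathbb R^q}\ J_0(x):=f(x)+h(\mathcal D(x)),\qquad f:=\frac1n\sum_{i=1}^nf_i,\qquad h(Z):=\sum_{i,j}\phi(Z_{ij}).\tag{P0}
$$
The main example is the $\ell_1$ W-regularizer $\phi(t)=\lambda\big||t|-1\big|$. In that case $h(\mathcal D(x))=\lambda Q_1(x)$, where $Q_1(x):=\|\mathcal D(x)-\operatorname{sgn}\mathcal D(x)\|_1$ is the quantization error.

Li, Wang and Cui [1] decouple $h$ from $\mathcal D$ by a quadratic penalty and, through duality, replace $h$ by its convex envelope. Their best algorithm, DualHash-StoRM, makes $O(\varepsilon^{-3})$ stochastic first-order oracle (SFO) calls. Each of its $O(\varepsilon^{-3})$ iterations also evaluates $\mathcal D$ on the whole training set. In expectation, the output lies within $O(\varepsilon+\sqrt{Q_1})$ of a point where $J_0$ has a subgradient of norm $O(\varepsilon+\sqrt{Q_1})$ [1, Theorem 5.2 and Corollary 5.1]. They call the second term the *structural error*. A sharper analysis cannot remove it, because the convex envelope is zero on the whole cube $[-1,1]^{n\times d}$ (Example 3.1).

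### 1.1. Contributions

The first issue is whether the relaxation is needed at all.

> **(RQ1)** *Can one reach near-stationarity for (P0) itself at no greater oracle cost?*

Theorem 5.1 shows that one can, and it lowers the cost when $n\ll\varepsilon^{-2}$. The obstacle to variance reduction is that sample subgradients jump at the kinks of $\phi$. We therefore track the Jacobian of $\mathcal D$, which does not jump. Sampled gradients select a subspace, and forward passes measure the Jacobian on that subspace. The estimate is then accurate for all choices of the multipliers at once. Theorem 5.2 gives versions with closed-form and convex steps.

> **(RQ2)** *Which of the resources used by this method are indispensable?*

Theorem 6.1 shows that the SFO count is optimal and cannot be attained without passes. Theorem 5.3 attains the optimal rate when every sample evaluation is charged. Theorem 6.2 shows that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no method removes the structural error on all instances in polynomial time.

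**Table 1.1.** Orders of complexity, with $d$ and the constants of Assumption 2.1 fixed. Here $\mathcal C:=\min\{\varepsilon^{-3},n+\sqrt n\,\varepsilon^{-2}\}$.

| Method | Guarantee for (P0) | Sample gradients | Passes | Step |
|---|---|---|---|---|
| DualHash-StoRM [1] | near-stationary up to $\sqrt{Q_1}$ | $\varepsilon^{-3}$ | $\varepsilon^{-3}$ | closed form |
| Smoothing [2, 3] | approximate KKT | $n\varepsilon^{-3}$ | $\varepsilon^{-3}$ | closed form |
| Exact linearization, via [4] | near-stationary | $n\varepsilon^{-2}$ | $\varepsilon^{-2}$ | nonconvex |
| **Theorem 5.1** | near-stationary | $\mathcal C$ | $\mathcal C$ | nonconvex |
| **Theorem 5.2(a)**, semiconcave $\phi$ | small gradient | $\mathcal C$ | $\mathcal C$ | closed form |
| **Theorem 5.2(b)**, $\ell_1$ case | approximate KKT | $\mathcal C$ | $\mathcal C$ | convex |
| **Theorem 5.3** | near-stationary | $\min\{\varepsilon^{-4},n\varepsilon^{-2}\}$ | none | nonconvex |

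### 1.2. Related Work

**Nonsmooth Composite Optimization.** For nonconvex Lipschitz $h$, the deterministic methods of [2, 3] find approximate KKT points of the formulation with the constraint $B=\mathcal D(x)$. Drusvyatskiy, Ioffe and Lewis [4] showed that a small decrease of a local model certifies near-stationarity. Lemma 3.1 is a version of their principle.

For convex $\phi$, the standard bounds are $O(n\varepsilon^{-2})$ sample Jacobians [5] and $O(\varepsilon^{-4})$ samples [6]. The rate $\varepsilon^{-4}$ is optimal for weakly convex black boxes [7]. For Lipschitz black boxes, near-stationarity admits no dimension-free bound [8], although the weaker Goldstein criterion does [9]. Variance-reduced prox-linear methods [10] treat an average *inside* a convex outer function. To our knowledge, Theorem 5.1 is new even for convex $\phi$.

**Variance Reduction and Sketching.** Differences of sampled gradients and nested reference points come from [11, 12]. Approximating a matrix on the span of sampled rows comes from randomized linear algebra [13]. Stored Jacobian sketches are used in [14] to estimate the gradient of a smooth sum. We combine these ideas to control a nonsmooth model uniformly over a ball.

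**Lower Bounds.** We use the chain and random rotation of Carmon et al. [15] and the cutoff technique of Arjevani et al. [16]. Theorem 6.1(a) adapts the smooth bounds of [11, 16] to our oracles. Part (b) needs a new construction. Its stagewise disclosure of hidden vectors has a counterpart in the minimax bounds of [17]. Hardness of *testing* stationarity for piecewise affine functions is due to Tian and So [18]. Hardness of locating a point near a local minimizer of a quadratic program is due to Ahmadi and Zhang [19].

**Notations.** Put $N=nd$. We view $\mathcal D(x)$ as a vector in $\mathbb R^N$, with entries $\mathcal D_\alpha(x)$ indexed by $\alpha=(i,j)$ and Jacobian $\nabla\mathcal D(x)\in\mathbb R^{N\times q}$. The symbol $\|\cdot\|$ is the Euclidean norm, and $\operatorname{sgn}0:=1$. For $E\in\mathbb R^{N\times q}$, let
$$
\|E\|_{2\to1}:=\max_{\|v\|\le1}\|Ev\|_1\le\sqrt N\|E\|_F .
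$$

## 2. Problem Formulation and Preliminaries

### 2.1. Preliminaries

A vector $v$ is a Fréchet subgradient of a continuous function $J$ at $x$ if $J(y)\ge J(x)+\langle v,y-x\rangle-o(\|y-x\|)$. The limiting subdifferential $\partial J(x)$ consists of the limits of Fréchet subgradients at points tending to $x$. For Lipschitz functions $\phi_\alpha$ and $C^1$ maps $f,\mathcal D$, the chain rule [20, Proposition 10.5 and Theorem 10.6] gives
$$
\partial\Big(f+\sum_\alpha\phi_\alpha\circ\mathcal D_\alpha\Big)(x)\subseteq\big\{\nabla f(x)+\nabla\mathcal D(x)^\top\Lambda:\ \Lambda_\alpha\in\partial\phi_\alpha(\mathcal D_\alpha(x))\big\}.\tag{2.1}
$$

We use the two oracles of [1]. A *pass* returns $\mathcal D(x)$. An *SFO call* returns
$$
\nabla_xF_i(x,b_i),\qquad F_i(x,b_i):=f_i(x)+\tfrac\gamma2\|\mathcal D_i(x)-b_i\|^2,
$$
where $\gamma>0$ is fixed. The choice $b_i=\mathcal D_i(x)$ yields $\nabla f_i(x)$. Two calls whose arguments $b_i$ differ only in entry $j$ yield $\nabla\mathcal D_{ij}(x)$.

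A *sample query* returns the values and first derivatives of $f_i$ and $\mathcal D_i$ at one point. It is at least as informative as an SFO call.

### 2.2. Basic Assumptions

**Assumption 2.1.** The maps $f_i$ and $\mathcal D$ are $C^1$, and the following hold for all $x,y$.

1. The function $\phi$ is $\lambda$-Lipschitz, and $J_0(x^0)-\inf J_0\le\Delta$.
2. Both $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2$ and $\lambda^2N\|\nabla\mathcal D(x)\|_F^2$ are at most $\sigma^2$.
3. Both $\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2$ and $\lambda^2N\|\nabla\mathcal D(x)-\nabla\mathcal D(y)\|_F^2$ are at most $L^2\|x-y\|^2$.

We write $G$ for a Lipschitz constant of $\mathcal D$. One may take $G=\sigma/(\lambda\sqrt N)$. The next lemma, proved in Appendix A, derives items 2 and 3 from the hypotheses of [1, Theorem 5.2].

**Lemma 2.1.** *Let $n\ge2$, let $\mathcal D$ be $G$-Lipschitz, and let $\|\mathcal D\|\le C_{\mathcal D}$. Suppose that for all $x,y$ and all matrices $B,B'$ with rows $b_i,b_i'$ and Frobenius norm at most $C_{\mathcal D}+\lambda n\sqrt N/\gamma$, the variance of $\nabla_xF_i(x,b_i)$ over uniform $i$ is at most $\sigma_F^2$, and*
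$$
\frac1n\sum_i\|\nabla_xF_i(x,b_i)-\nabla_xF_i(y,b_i')\|^2\le L_F^2\big(\|x-y\|^2+\|B-B'\|_F^2\big).
$$
*Then items 2 and 3 hold with $\sigma=\sqrt{2d}\,\sigma_F$ and $L=L_F\max\{\sqrt d,\sqrt{1+G^2}\}$.*

**Remark 2.1.** The regularizers tabulated in [1] are multiples of $\big||t|-1\big|$, $(|t|-1)^2$ and $\log\cosh(|t|-1)$. All are covered, since the second can be continued linearly beyond the bounded range of the outputs without changing $J_0$. The definition in [1] also admits functions that are merely continuous on $[-1,1]$. We do not treat those.

## 3. Local Gaps and Optimality Guarantees

Our target is the criterion of [1, Definition 3.1].

**Definition 3.1.** A point $x$ is *$(\delta,\varepsilon)$-near-stationary* if some $\hat x$ satisfies $\|\hat x-x\|\le\delta$ and $\operatorname{dist}(0,\partial J_0(\hat x))\le\varepsilon$. An algorithm *solves (P0) to accuracy $(\delta,\varepsilon)$* if its output is $(\delta,\varepsilon_R)$-near-stationary for a random variable $\varepsilon_R$ with $\mathbb E\varepsilon_R\le\varepsilon$.

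**Example 3.1.** Take $q=d=1$, $f_i(x)=x^2/2$, $\mathcal D_i(x)=\tanh(1+x)$, and the $\ell_1$ W-regularizer with $\lambda=1/n$. Started at $0$, both algorithms of [1] initialize $B=\mathcal D(0)$ and $\Lambda=0$, and they never move. Yet $J_0'(x)=x-\operatorname{sech}^2(1+x)\le-1/4$ for $|x|\le0.1$.

We measure progress by the *local gap*
$$
\omega_\rho(J,x):=J(x)-\min_{\|v\|\le\rho}J(x+v).
$$
It certifies near-stationarity without any convexity. The proof is in Appendix A.

**Lemma 3.1.** *A continuous function $J$ has a Fréchet subgradient of norm at most $2\omega_\rho(J,x)/\rho$ at some point within distance $\rho$ of $x$.*

## 4. TrustHash: Stochastic Trust-Region Hashing Algorithms

### 4.1. Algorithmic Framework

Given $\delta,\varepsilon>0$, set
$$
\eta=\frac{\varepsilon}{120},\qquad r=\frac\eta L,\qquad p=\Big\lceil\frac r\delta\Big\rceil,\qquad \rho=\frac rp\le\delta,\qquad T=\Big\lceil\frac{L\Delta}{\eta^2}\Big\rceil .
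$$

**Algorithm 4.1 (TrustHash).** For $k=0,\dots,Tp-1$:

1. Build a model $M_k(v)$ of the change in the objective from $x^k$ to $x^k+v$.
2. Find $v^k$ with $\|v^k\|\le\rho$ and $M_k(v^k)\le\min_{\|v\|\le\rho}M_k(v)+\eta\rho$.
3. Set $x^{k+1}=x^k+v^k$.

Return $x^R$, where $R$ is an independent uniform index in $\{0,\dots,Tp-1\}$.

Step 2 makes no oracle calls. The two instances below differ in Step 1.

### 4.2. TrustHash with Sketched Jacobians

**TrustHash-S** updates a gradient estimate $g^t$ and a Jacobian estimate $A^t$ at the anchors $y^t:=x^{tp}$. For $tp\le k<(t+1)p$, it makes one pass at $x^k$ and uses
$$
M_k(v)=\langle g^t,v\rangle+h\big(\mathcal D(x^k)+A^tv\big)-h\big(\mathcal D(x^k)\big).\tag{4.1}
$$

Let $K$ be the least element of $\{1,2,4,\dots\}$ with $K\ge\min\{\sqrt N,\sigma/\eta\}$, and let $\tau=r/K^2$. At anchor $t$, put
$$
s=\gcd(t,K),\qquad b=\lceil s^{3/2}K^{1/2}\rceil\le K^2 .
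$$
For a map $\Psi$, define $[\Psi](u)$ and the reference estimates $(g^-,A^-)$ as follows.

- If $s<K$, then $[\Psi](u):=\Psi(y^t+u)-\Psi(y^{t-s}+u)$ and $(g^-,A^-):=(g^{t-s},A^{t-s})$.
- If $s=K$, which includes $t=0$, then $[\Psi](u):=\Psi(y^t+u)$ and $(g^-,A^-):=(0,0)$.

**Algorithm 4.2 (Update at anchor $t$).** If $s=K\ge\sqrt N$, compute $g^t=\nabla f(y^t)$ and $A^t=\nabla\mathcal D(y^t)$ exactly. Otherwise:

1. Draw $i_1,\dots,i_b$ and $\alpha_1,\dots,\alpha_b$ uniformly and independently.
2. Compute an orthonormal basis $u_1,\dots,u_{b'}$ of the span of the vectors $[\nabla\mathcal D_{\alpha_l}](0)$.
3. Set
$$
g^t=g^-+\frac1b\sum_{l=1}^b[\nabla f_{i_l}](0),\qquad
A^t=A^-+\sum_{l=1}^{b'}\frac{[\mathcal D](\tau u_l)-[\mathcal D](0)}{\tau}\,u_l^\top .
$$

### 4.3. TrustHash with Mini-Batches

**TrustHash-B** makes no passes. At each iteration it draws $b=\lceil\sigma^2/\eta^2\rceil$ independent uniform indices of each kind and uses
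$$
M_k(v)=\frac1b\sum_{l=1}^b\langle\nabla f_{i_l}(x^k),v\rangle+\frac Nb\sum_{l=1}^b\psi_{\alpha_l}\big(\langle\nabla\mathcal D_{\alpha_l}(x^k),v\rangle\big),
$$
where $\psi_\alpha(z):=\phi(\mathcal D_\alpha(x^k)+z)-\phi(\mathcal D_\alpha(x^k))$. If $b\ge N$, it computes the expectation of this model exactly instead.

## 5. Complexity Analysis

Throughout this section, Assumption 2.1 holds and $0<\varepsilon\le\min\{\sigma,\sqrt{L\Delta}\}$. Write
$$
H:=\frac{L\Delta}{\varepsilon^2},\qquad \nu:=\min\Big\{N,\frac{\sigma^2}{\varepsilon^2}\Big\}.
$$
The constants hidden in the theorems are absolute. In particular, they do not depend on the number $q$ of parameters.

Both instances are analyzed through one descent estimate, proved in Appendix B. It allows majorants of $J_0$, which we need for convex steps.

**Lemma 5.1 (Descent).** *Let $\tilde J_k\ge J_0$ be continuous functions with $\tilde J_k(x^k)=J_0(x^k)$. Suppose that*
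$$
\sup_{\|v\|\le\rho}\big|\tilde J_k(x^k+v)-\tilde J_k(x^k)-M_k(v)\big|\le\rho\theta_k,\qquad\mathbb E\theta_k\le28\eta .
$$
*Then $\varepsilon_R:=2\omega_\rho(\tilde J_R,x^R)/\rho$ satisfies $\mathbb E\varepsilon_R\le\varepsilon$.*

### 5.1. Oracle Complexity of TrustHash-S

The key observation is that a direction orthogonal to the sampled rows of a matrix is, on average, almost orthogonal to all its rows. The proofs for this subsection and the next are in Appendix C.

**Lemma 5.2 (Row span).** *Let $\Pi$ be the orthogonal projector onto the span of $b$ independent uniform rows of $E\in\mathbb R^{N\times q}$. Then*
$$
\mathbb E\|E(I-\Pi)\|_{2\to1}\le2\sqrt{N/b}\,\|E\|_F .
$$

**Lemma 5.3 (Tracking).** *If every step has length at most $\rho$, then*
$$
e_t:=\|g^t-\nabla f(y^t)\|+\lambda\|A^t-\nabla\mathcal D(y^t)\|_{2\to1}
$$
*satisfies $\mathbb Ee_t\le26\eta$ for every $t$. Together, the $T$ updates use $O(K^2+TK)$ SFO calls and passes.*

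**Theorem 5.1 (Main result).** *For every $\delta>0$, TrustHash-S solves (P0) to accuracy $(\delta,\varepsilon)$. Its number of SFO calls is*
$$
O(\nu+H\sqrt\nu)=O\Big(\min\Big\{\frac{\sigma^2}{\varepsilon^2}+\frac{L\Delta\sigma}{\varepsilon^3},\ \ nd+\frac{L\Delta\sqrt{nd}}{\varepsilon^2}\Big\}\Big),
$$
*and its number of passes is $O\big(\nu+H\sqrt\nu+\Delta/(\delta\varepsilon)\big)$.*

**Remark 5.1.** The SFO count does not depend on $\delta$. Within the $O(\varepsilon^{-3})$ budget of [1] for both oracles, we may take $\delta=\varepsilon^2$. The distance and residual bounds of [1], both $O(\varepsilon+\sqrt{Q_1})$, thus become $\varepsilon^2$ and $\varepsilon$.

### 5.2. Closed-Form and Convex Steps

For the $\ell_1$ W-regularizer, (4.1) can be minimized by enumerating the signs of those linearized outputs that vanish somewhere in the ball. Each sign pattern gives a convex problem. The next two variants avoid this enumeration.

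Call $\phi$ *$\beta$-semiconcave on the outputs*, with $\beta\ge0$, if there is a choice of slopes $\phi'$ with $|\phi'|\le\lambda$ and
$$
\phi(z')\le\phi(z)+\phi'(z)(z'-z)+\tfrac\beta2(z'-z)^2
$$
for all values $z,z'$ taken by the outputs. The squared and log-cosh regularizers have this property, being minima of two smooth functions. The $\ell_1$ W-regularizer has it with $\beta=0$ whenever the outputs lie in $[-1,1]$, as with a final $\tanh$ layer.

**Theorem 5.2.** *The following variants of TrustHash-S obey the oracle bounds of Theorem 5.1.*

*(a) Let $\phi$ be $\beta$-semiconcave on the outputs, and take $\delta=\eta/(L+\beta G^2)$. Let $\zeta,\zeta^0,\zeta^1,\dots$ be independent and uniform in the unit ball. Replace $x^0$ by $x^0+\rho\zeta$, and use the steps*
$$
w^k=g^t+(A^t)^\top\phi'(\mathcal D(x^k)),\qquad v^k=\frac\rho2\Big(\zeta^k-\frac{w^k}{\|w^k\|}\Big),
$$
*where $\phi'$ acts entrywise and $0/0:=0$. Then $J_0$ is almost surely differentiable at $x^R$, and $\mathbb E\|\nabla J_0(x^R)\|\le\varepsilon$.*

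*(b) For the $\ell_1$ W-regularizer and any $\delta>0$, replace $h$ in (4.1) by the convex function $\lambda\|\cdot-\operatorname{sgn}\mathcal D(x^k)\|_1$. Then there are $\hat x,B,\Lambda$ and $\varepsilon_R$, with $\mathbb E\varepsilon_R\le\varepsilon$, such that*
$$
\|\hat x-x^R\|\le\delta,\quad \|\mathcal D(\hat x)-B\|\le G\delta,\quad \Lambda\in\partial h(B),\quad\|\nabla f(\hat x)+\nabla\mathcal D(\hat x)^\top\Lambda\|\le\varepsilon_R .
$$
*Moreover, $x^R$ is $(\delta,\ \varepsilon_R+4\lambda G\sqrt{N_0})$-near-stationary, where $N_0:=\#\{\alpha:|\mathcal D_\alpha(x^R)|<G\delta\}$.*

Part (b) gives KKT conditions for the true regularizer $h$ and the constraint $B=\mathcal D(x)$. Its extra near-stationarity error involves only outputs that are almost zero, whereas every nonbinary output contributes to $Q_1$. In particular, $N_0\le2Q_1(x^R)$ when $G\delta\le1/2$.

### 5.3. Oracle Complexity of TrustHash-B

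If a pass is charged as $n$ sample queries, the bound of [1] becomes $O(n\varepsilon^{-3})$. The second instance improves this count as well. The proof is in Appendix D.

**Theorem 5.3.** *For every $\delta>0$, TrustHash-B solves (P0) to accuracy $(\delta,\varepsilon)$ with $O\big(\nu(H+\Delta/(\delta\varepsilon))\big)$ sample queries. For $\delta=\varepsilon/L$, this is $O(H\nu)$.*

## 6. Lower Bounds

Both results of this section are proved in Appendix E.

**Theorem 6.1.** *There are absolute constants $c,C>0$ with the following property. Let $d=1$, $\sigma\ge C\varepsilon$, $H\ge C$ and $\delta\le\varepsilon/L$. Suppose a randomized algorithm makes at most $\mathsf S$ sample queries and $\mathsf P$ passes. Suppose also that it solves, to accuracy $(\delta,\varepsilon)$, every $\ell_1$ W-regularized instance with $n$ samples that satisfies Assumption 2.1, for all $q$ and $\lambda$.*

*(a) If $H\ge C\sqrt\nu$, then $\mathsf S\ge cH\sqrt\nu$, however large $\mathsf P$ is.*

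*(b) If $\nu\ge C\log H$, then $\mathsf S\ge cH\nu$ or $\mathsf P\ge cH$. In particular, $\mathsf S+n\mathsf P\ge cH\nu$.*

Repeating each output $d$ times and dividing $\lambda$ by $d$ extends the theorem to every fixed $d$. In these ranges, the SFO count of Theorem 5.1 is therefore optimal, and so is the total count of Theorem 5.3 for $\delta=\varepsilon/L$. Optimality refers to the class in Assumption 2.1, which is larger than the corresponding class in [1].

**Theorem 6.2.** *For the $\ell_1$ W-regularizer, it is NP-hard to compute a $(1/3,\,1/(9q^2))$-near-stationary point of (P0). This holds even when each $f_i$ is a weight decay term, the outputs are affine in $\tanh x$, and $n,L,\sigma,\Delta$ are polynomial in $q$.*

## 7. Conclusion

Near-stationary points of the original hashing objective can be found within the oracle budget previously needed for its convexification, and with an optimal number of stochastic gradients. The arithmetic is polynomial for semiconcave regularizers, while the general $\ell_1$ case is NP-hard. Our results are theoretical: TrustHash-S stores $N\times q$ Jacobian estimates, and we have not evaluated it numerically. We leave open how few passes are compatible with the optimal SFO count.

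## Appendix A. Proofs of the Regularity and Optimality Properties

### A.1. Proof of Lemma 2.1

Taking $B=\mathcal D(x)$ and $B'=\mathcal D(y)$ gives both bounds on the $f_i$.

Fix $\alpha=(i,j)$. Let $B^\pm$ have the single nonzero entry $\pm\lambda n\sqrt N/\gamma$ in position $\alpha$. Then
$$
\tfrac12\big(\nabla_xF_{i'}(x,b^-_{i'})-\nabla_xF_{i'}(x,b^+_{i'})\big)=\lambda n\sqrt N\,\mathbf 1\{i'=i\}\,\nabla\mathcal D_\alpha(x).
$$
By the triangle inequality in $L^2$, the left side has variance at most $\sigma_F^2$ over uniform $i'$. For the same reason, its increment from $x$ to $y$ has second moment at most $L_F^2\|x-y\|^2$. Computing these quantities on the right side gives
$$
(n-1)\lambda^2N\|\nabla\mathcal D_\alpha(x)\|^2\le\sigma_F^2,\qquad
n\lambda^2N\|\nabla\mathcal D_\alpha(x)-\nabla\mathcal D_\alpha(y)\|^2\le L_F^2\|x-y\|^2 .
$$
Sum over the $nd$ indices and use $n/(n-1)\le2$. ∎

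### A.2. Proof of Lemma 3.1

Put $\omega=\omega_\rho(J,x)$, and minimize $J(y)+\omega\|y-x\|^2/\rho^2$ over $\|y-x\|\le\rho$. On the boundary this function is at least $J(x)$, which is its value at the center. Hence some minimizer $\hat x$ is interior. Then $-2\omega(\hat x-x)/\rho^2$ is a Fréchet subgradient of $J$ at $\hat x$. ∎

## Appendix B. Common Lemmas for the Complexity Analysis

### B.1. Proof of Lemma 5.1

Apply the model bound at $v^k$ and at a minimizer of $\tilde J_k(x^k+\cdot)$ on the ball. This gives
$$
J_0(x^{k+1})\le\tilde J_k(x^{k+1})\le J_0(x^k)-\omega_\rho(\tilde J_k,x^k)+2\rho\theta_k+\eta\rho .
$$
Sum over $k$, take expectations, and divide by $Tp\rho=Tr\ge\Delta/\eta$. We obtain
$$
\mathbb E\,\omega_\rho(\tilde J_R,x^R)/\rho\le\eta+56\eta+\eta .
$$
Thus $\mathbb E\varepsilon_R\le116\eta\le\varepsilon$. ∎

### B.2. A Uniform Sampling Bound

**Lemma B.1.** *Let $E\in\mathbb R^{N\times q}$ have rows $a_\alpha^\top$, let each $\psi_\alpha$ be $\lambda$-Lipschitz, and let $\alpha_1,\dots,\alpha_b$ be independent and uniform. Then*
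$$
\mathbb E\sup_{\|v\|\le\rho}\Big\{\sum_\alpha\psi_\alpha(a_\alpha^\top v)-\frac Nb\sum_l\psi_{\alpha_l}(a_{\alpha_l}^\top v)\Big\}\le2\lambda\rho\sqrt{N/b}\,\|E\|_F .
$$

*Proof.* Let $\xi_l$ be independent uniform signs. Symmetrization [21, Lemma 26.2] bounds the left side by the first expression below, and contraction [21, Lemma 26.9] gives the inequality:
$$
\frac{2N}b\,\mathbb E\sup_v\sum_l\xi_l\psi_{\alpha_l}(a_{\alpha_l}^\top v)
\le\frac{2N\lambda}b\,\mathbb E\sup_v\sum_l\xi_la_{\alpha_l}^\top v
=\frac{2N\lambda\rho}b\,\mathbb E\Big\|\sum_l\xi_la_{\alpha_l}\Big\|.
$$
The last norm has second moment $b\|E\|_F^2/N$. ∎

## Appendix C. Complexity Analysis of TrustHash-S

### C.1. Proof of Lemma 5.2

For $\|v\|\le1$, the vector $w=(I-\Pi)v$ has norm at most one and is orthogonal to every sampled row. Therefore
$$
\|Ew\|_1=\sum_\alpha|a_\alpha^\top w|-\frac Nb\sum_l|a_{\alpha_l}^\top w| .
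$$
Apply Lemma B.1 on the unit ball with $\psi_\alpha=|\cdot|$. ∎

### C.2. Proof of Lemma 5.3

An exact update has $e_t=0$. For any other update, condition on the past and put $E=[\nabla\mathcal D](0)$. We claim that both $\lambda\sqrt N\|E\|_F$ and the standard deviation of $[\nabla f_i](0)$ are at most $s\eta$. For $s<K$, this follows from $\|y^t-y^{t-s}\|\le sr$ and $Lr=\eta$. For $s=K<\sqrt N$, it follows from $\sigma\le K\eta$.

The update adds three errors to that of the reference estimates.

- The gradient increment has expected error at most $s\eta/\sqrt b$.
- With $\Pi=\sum_lu_lu_l^\top$, Lemma 5.2 gives $\lambda\mathbb E\|E-E\Pi\|_{2\to1}\le2s\eta/\sqrt b$.
- By Taylor's formula, the $l$th difference quotient is within $L\tau/\lambda$ of $Eu_l$ in the $\ell_1$ norm. Since $\sum_l|u_l^\top v|\le\sqrt b\,\|v\|$ and $b\le K^2$, we get $\lambda\|A^t-A^--E\Pi\|_{2\to1}\le L\tau\sqrt b\le\eta/\sqrt b$.

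Their sum is at most $4s\eta/\sqrt b\le4\eta(s/K)^{1/4}$. Consequently,
$$
\mathbb Ee_t\le4\eta\quad\text{if }s=K,\qquad
\mathbb Ee_t\le\mathbb Ee_{t-s}+4\eta(s/K)^{1/4}\quad\text{if }s<K .
$$
In the second case $\gcd(t-s,K)\ge2s$. Each power of two therefore occurs at most once when the recursion is unrolled, and
$$
\mathbb Ee_t\le\frac{4\eta}{1-2^{-1/4}}\le26\eta .
$$

An update, exact or not, uses $O(b)$ SFO calls and passes. At most $T/s$ indices $t\in\{1,\dots,T-1\}$ have a given value of $s$. The sum of all batch sizes is thus at most
$$
K^2+\sum_{s\in\{1,2,4,\dots,K\}}\frac Ts\cdot2s^{3/2}K^{1/2}\le K^2+7TK.\qquad∎
$$

### C.3. Proof of Theorem 5.1

Let $tp\le k<(t+1)p$. Every $x$ within $\rho$ of $x^k$ is within $p\rho=r$ of $y^t$. Hence
$$
\|g^t-\nabla f(x)\|+\lambda\|A^t-\nabla\mathcal D(x)\|_{2\to1}\le e_t+2\eta=:\theta_k,\tag{C.1}
$$
and $\mathbb E\theta_k\le28\eta$ by Lemma 5.3. For $\|v\|\le\rho$, integration along the segment from $x^k$ to $x^k+v$ gives
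$$
|f(x^k+v)-f(x^k)-\langle g^t,v\rangle|+\lambda\|\mathcal D(x^k+v)-\mathcal D(x^k)-A^tv\|_1\le\rho\theta_k.\tag{C.2}
$$
The function $h$ is $\lambda$-Lipschitz for the $\ell_1$ norm. So Lemma 5.1 applies with $\tilde J_k=J_0$, and Lemma 3.1 gives the stated accuracy.

The counts follow from Lemma 5.3, together with $K=O(\sqrt\nu)$, $T=O(H)$ and $Tp\le T+Tr/\delta=O(H+\Delta/(\delta\varepsilon))$. ∎

### C.4. Proof of Theorem 5.2

In both variants the steps have length at most $\rho$. The oracle counts, (C.1) and (C.2) therefore remain valid.

*Part (a).* Put $\bar w(x)=\nabla f(x)+\nabla\mathcal D(x)^\top\phi'(\mathcal D(x))$. Semiconcavity and Taylor's formula give
$$
J_0(x+v)\le J_0(x)+\langle\bar w(x),v\rangle+(L+\beta G^2/2)\|v\|^2.\tag{C.3}
$$
For $\|v\|\le\rho\le\delta$, the last term is at most $\eta\rho$. In particular, the initial perturbation raises the expected objective by at most $\eta\rho$.

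Every $x^k$ has a density and $J_0$ is locally Lipschitz. By Rademacher's theorem, $J_0$ is almost surely differentiable at $x^k$. Inequality (C.3) then forces $\bar w(x^k)=\nabla J_0(x^k)$.

By (C.1), $\|w^k-\bar w(x^k)\|\le\theta_k$. Hence $\langle\bar w(x^k),w^k/\|w^k\|\rangle\ge\|\bar w(x^k)\|-2\theta_k$. Since $\zeta^k$ is centered and independent of $x^k$, (C.3) yields
$$
\tfrac\rho2\,\mathbb E\|\nabla J_0(x^k)\|\le\mathbb E[J_0(x^k)-J_0(x^{k+1})]+29\eta\rho .
$$
Averaging gives
$$
\mathbb E\|\nabla J_0(x^R)\|\le\frac{2(\Delta+\eta\rho)}{Tp\rho}+58\eta\le62\eta\le\varepsilon .
$$

*Part (b).* The function $\tilde J_k=f+\lambda\|\mathcal D-\operatorname{sgn}\mathcal D(x^k)\|_1$ majorizes $J_0$ and agrees with it at $x^k$. By (C.2), Lemma 5.1 applies. Put $S=\operatorname{sgn}\mathcal D(x^R)$. Lemma 3.1 and (2.1) supply $\hat x$ and $\Lambda$ that satisfy the first and last inequalities of the statement, with $\Lambda_\alpha\in\lambda\,\partial|\cdot|(\mathcal D_\alpha(\hat x)-S_\alpha)$. Define $B$ entrywise.

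- If $S_\alpha\mathcal D_\alpha(\hat x)>0$, let $B_\alpha=\mathcal D_\alpha(\hat x)$. Near this value $\phi=\lambda|\cdot-S_\alpha|$, so $\Lambda_\alpha\in\partial\phi(B_\alpha)$.
- Otherwise let $B_\alpha=0$. Then $\Lambda_\alpha=-\lambda S_\alpha\in\{\pm\lambda\}=\partial\phi(0)$, and $|\mathcal D_\alpha(\hat x)|\le|\mathcal D_\alpha(\hat x)-\mathcal D_\alpha(x^R)|$.

Thus $\Lambda\in\partial h(B)$ and $\|\mathcal D(\hat x)-B\|\le G\delta$.

Finally, let $\|y-x^R\|\le\rho$. An index contributes to $\tilde J_R(y)-J_0(y)$ only if $S_\alpha\mathcal D_\alpha(y)<0$. There are at most $N_0$ such indices, and each contributes at most $2\lambda|\mathcal D_\alpha(y)-\mathcal D_\alpha(x^R)|$. By the Cauchy–Schwarz inequality,
$$
\omega_\rho(J_0,x^R)\le\omega_\rho(\tilde J_R,x^R)+2\lambda G\rho\sqrt{N_0}.
$$
Lemma 3.1 finishes the proof. ∎

## Appendix D. Complexity Analysis of TrustHash-B

*Proof of Theorem 5.3.* Condition on $x^k$, and let $\bar M_k$ be the expectation of the model. By Taylor's formula, for $\|v\|\le\rho$,
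$$
|J_0(x^k+v)-J_0(x^k)-\bar M_k(v)|\le L\rho^2\le\eta\rho .
$$
The loss part of $M_k-\bar M_k$ has expected uniform norm at most $\rho\sigma/\sqrt b\le\eta\rho$ on the ball.

For the regularizer part, apply Lemma B.1 to $\psi_\alpha$ and to $-\psi_\alpha$. Both suprema are nonnegative because $\psi_\alpha(0)=0$. Their sum therefore bounds the uniform norm, and its expectation is at most $4\rho\sigma/\sqrt b\le4\eta\rho$.

Lemma 5.1 now applies with $\tilde J_k=J_0$ and $\mathbb E\theta_k\le6\eta$, and Lemma 3.1 gives the accuracy. Each of the $Tp$ iterations uses $O(\min\{b,N\})=O(\nu)$ queries. ∎

## Appendix E. Proofs of the Lower Bounds

### E.1. Proof of Theorem 6.1

Notation in this proof is local, and $O(\cdot)$ hides absolute constants. The integers $T\ge1$ and $1\le m\le n$ are chosen in Step 5. The initial point is the origin.

**Step 1: The chain and the cutoffs.** By [15, Lemmas 1–3], there is a smooth function $\ell:\mathbb R^2\to\mathbb R$ with the following properties.

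- It is bounded, as are its first two derivatives, and $\ell(a,b)=0$ for $|a|\le1/2$.
- With $y_0:=1$, the function $\Phi(y)=\sum_{t=1}^T\ell(y_{t-1},y_t)$ satisfies $\|\nabla\Phi\|\le23\sqrt T$.
- If $|y_T|<1$, then some $j$ has $|y_j|<1$ and $|\partial_j\Phi(y)|\ge1$.

Let $\chi_{a,b}:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $[-a,a]$ and to $1$ outside $(-b,b)$. Define
$$
\Theta_t^{a,b}(y)=1-\chi_{1/2,1}\Big(\sum_{j\ge t}\chi_{a,b}(y_j)^2\Big),
$$
$$
\kappa_t=\ell(y_{t-1},y_t)\,\Theta_t^{1/8,1/4},\qquad \xi_t=\chi_{3/8,1/2}(y_{t-1})\,\Theta_t^{1/4,1/3}.
$$
The inner sum $\Sigma$ has a bounded diagonal Hessian and satisfies $\|\nabla\Sigma\|^2=O(\Sigma)$. Since $\chi_{1/2,1}$ is constant on $[1,\infty)$, the values, gradients and Hessians (in operator norm) of $\kappa_t$ and $\xi_t$ are $O(1)$.

The function $\kappa_t$ vanishes outside the closed set
$$
Z_t=\Big\{|y_{t-1}|\ge\tfrac12,\ \max_{j\ge t}|y_j|\le\tfrac14\Big\},
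$$
and $\xi_t=1$ on $Z_t$. On the support of $\xi_t$ we have $|y_{t-1}|\ge3/8$ and $\max_{j\ge t}|y_j|\le1/3$. These supports are therefore pairwise disjoint.

Put $R_0=120\sqrt T$. Fix a smooth, concave, nondecreasing function $g\le2$ with $g(s)=s$ on $[0,1]$. On $\mathbb R^{q_0}$, the map $\mathcal R(w)=R_0\,g(\|w\|/R_0)\,w/\|w\|$ is $1$-Lipschitz and bounded by $2R_0$. It is the identity for $\|w\|\le R_0$, and its second derivative is $O(1/R_0)$.

Let $U=(u_1,\dots,u_T)$ be a uniformly random orthonormal frame in $\mathbb R^{q_0}$. From now on $y=y(w):=U^\top\mathcal R(w)$. The function $\hat\Phi(w):=\Phi(y)+\|w\|^2/10$ has Hessian $O(1)$ and initial gap $O(T)$. Moreover,
$$
|y_T|<1\quad\Longrightarrow\quad\|\nabla\hat\Phi(w)\|\ge4/5.\tag{E.1}
$$
Indeed, for $\|w\|\le R_0$ we have $\langle u_j,\nabla\hat\Phi\rangle=\partial_j\Phi(y)+y_j/5$. For $\|w\|>R_0$, the gradient has norm at least $24\sqrt T-23\sqrt T$.

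**Step 2: The instances.** Split the samples into groups $I_1,\dots,I_m$, each of size at least $n/(2m)$.

*Instance (a).* Draw independent uniform labels $c_1,\dots,c_T\in\{1,\dots,m\}$. Let $x=w$, $\mathcal D\equiv1$ and
$$
f_i=\hat\Phi+\sum_t\Big(\frac n{|I_{c_t}|}\mathbf 1\{i\in I_{c_t}\}-1\Big)\kappa_t .
$$
Then $J_0=\hat\Phi$. Near any point at most one $\kappa_t$ is nonzero, and its coefficient has mean square at most $2m$. Thus the variance of $\nabla f_i$ and the mean of $\|\nabla^2f_i\|_{\rm op}^2$ are $O(m)$. Assumption 2.1 holds with $\sigma,L=O(\sqrt m)$ and $\Delta=O(T)$.

*Instance (b).* Draw independent uniform signs $s_{tc}$ for $t\le T$ and $c\le m$. Let $x=(w,z)$ with $z\in\mathbb R^m$. For $i\in I_c$, define
$$
\mathcal D_i=D_c:=1+\frac12\Big(\sqrt m\,z_c-\sum_ts_{tc}\xi_t\Big).
$$
Let all samples share the loss
$$
f=\hat\Phi-\sum_t\kappa_t\big(1-\chi_{1/2,3/4}(\Gamma_t)\big),\qquad
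\Gamma_t(z):=\frac1m\sum_cs_{tc}\sin\Big(\frac\pi2\sqrt m\,z_c\Big).
$$
The next link of the chain is thereby switched off until $z$ correlates with the signs $(s_{tc})_c$, and the regularizer pulls $z$ toward those signs.

The gradient and Hessian of $\Gamma_t$ are $O(1)$. Hence $\nabla^2f=O(1)$, and $\|\nabla_zf\|\le C_0$ for an absolute constant $C_0$. Take $\lambda=16(C_0+1)/n$. We have $\|\nabla D_c\|=O(\sqrt m)$, $\nabla^2D_c=O(1)$ and $h(\mathcal D(0))=O(1)$. So Assumption 2.1 holds with $\sigma=O(\sqrt m)$, $L=O(1)$ and $\Delta=O(T)$.

**Step 3: Small subgradients occur only at the end of the chain.** We claim that, for an absolute constant $c_0\in(0,1]$,
$$
|y_T|<1\quad\Longrightarrow\quad\operatorname{dist}(0,\partial J_0(x))\ge c_0.\tag{E.2}
$$
For instance (a), this is (E.1).

For instance (b), take $v=(v_w,v_z)\in\partial J_0(x)$ with $\|v\|\le1$. By (2.1), there are $\Lambda_c\in|I_c|\,\partial\phi(D_c)$ such that
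$$
v_w=\nabla_wf+\sum_c\Lambda_c\nabla_wD_c,\qquad v_z=\nabla_zf+\tfrac12\sqrt m\,\Lambda .
$$
The second identity gives $\|\Lambda\|^2\le4(C_0+1)^2/m$. If $D_c\ne\pm1$, then $|\Lambda_c|=\lambda|I_c|\ge8(C_0+1)/m$. Hence at most $m/16$ groups have $D_c\ne\pm1$.

Suppose $y\in Z_t$. Every group with $D_c=\pm1$ then has $\sqrt m\,z_c\in\{s_{tc},s_{tc}-4\}$, and so contributes $1/m$ to $\Gamma_t$. It follows that $\Gamma_t\ge7/8$, and $1-\chi_{1/2,3/4}(\Gamma_t)$ vanishes near $x$. If instead $y\notin Z_t$, then $\kappa_t$ vanishes near $x$.

Thus $f=\hat\Phi$ near $x$, and $v_z=\sqrt m\,\Lambda/2$. Since $\|\nabla_wD_c\|=O(1)$ and $\|\Lambda\|_1\le\sqrt m\|\Lambda\|=2\|v_z\|$, the first identity gives $\|\nabla\hat\Phi(w)\|=O(\|v\|)$. Now (E.1) implies (E.2).

**Step 4: Progress along the chain is slow.** Suppose $\mathsf S\le Tm/16$. In case (b), suppose also that $\mathsf P\le T/4$ and that $m\ge C_1\log(2T)$ for a large absolute constant $C_1$. In case (a), passes carry no information and are ignored. We regard the output as one more query point.

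Run the algorithm against a simulated oracle, in phases $t=1,\dots,T$. In phase $t$, the simulator uses the formulas of Step 2 with three changes.

- It deletes every link of $\Phi$, and every $\kappa$ and $\xi$, of index greater than $t$.
- It omits $y_t,\dots,y_T$ from the sums in all cutoffs $\Theta$.
- In case (b), it replaces $\chi_{1/2,3/4}(\Gamma_t)$ by $0$.

In case (a), the phase ends once a query to a sample in $I_{c_t}$ has been answered. In case (b), it ends after a pass or after $\lfloor m/4\rfloor$ sample queries. The simulation stops if phase $T$ ends.

The simulated and true formulas agree near any point satisfying
$$
\max_{j\ge t}|y_j|<1/8\qquad\text{and, in case (b),}\qquad|\Gamma_t|<1/2.\tag{E.3}
$$
By induction, the two runs coincide as long as every query of the simulated run satisfies (E.3) for its phase.

In the simulated formulas, $\kappa_t=\ell(y_{t-1},y_t)$. This cancels the last link, except for samples in $I_{c_t}$ in case (a), and querying such a sample ends the phase. Each query point of phase $t$ is therefore a function of $u_1,\dots,u_{t-1}$, the labels or signs, and the algorithm's random seed. Given these, each $u_j$ with $j\ge t$ is uniform on the unit sphere of a subspace of dimension $q_0-t+1$. Chebyshev's inequality gives
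$$
\mathbb P(|y_j|\ge1/8)\le256R_0^2/(q_0-T).
$$
Take a union bound over $t$, $j$ and the position of the query within its phase. For $q_0$ large enough, the first condition in (E.3) holds throughout with probability at least $7/8$.

*Case (b).* When a query of phase $t$ is chosen, at most $m/4$ of the signs $s_{tc}$ have entered earlier answers. The others are still independent and uniform. Hoeffding's inequality gives $\mathbb P(|\Gamma_t|\ge1/2)\le2e^{-m/32}$. There are at most $Tm$ query points, so the second condition in (E.3) holds throughout with probability at least $7/8$. The number of completed phases is at most $\mathsf S/\lfloor m/4\rfloor+\mathsf P\le3T/4$.

*Case (a).* A query that misses $I_{c_t}$ reveals nothing else about $c_t$. Each phase is therefore completed within $m/4$ queries with probability at most $1/4$. Completing all phases with $Tm/16$ queries requires at least $3T/4$ such short phases. By Markov's inequality, this has probability at most $1/3$.

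In both cases, with probability at least $1/2$, the true output has $|y_T|<1/8$. Since $y(\cdot)$ is $1$-Lipschitz, (E.2) then applies to every point within distance $1/2$ of the output. By averaging, some fixed instance has this property with probability at least $1/2$ over the seed.

**Step 5: Scaling.** Choose an absolute constant $C_2\ge1$ such that the constants $(\sigma,\Delta,L)$ in Step 2 are at most $(C_2\sqrt m,\,C_2T,\,L_0)$. Here $L_0=C_2\sqrt m$ in case (a), and $L_0=C_2$ in case (b). For the parameters in the theorem, set
$$
a=\frac{4\varepsilon}{c_0},\qquad
m=\min\Big\{n,\Big\lfloor\frac{\sigma^2}{C_2^2a^2}\Big\rfloor\Big\},\qquad
\varrho=\frac{aL_0}L,\qquad
T=\Big\lfloor\frac{L\Delta}{C_2a^2L_0}\Big\rfloor .
$$
Replace $f_i(x)$, $\mathcal D(x)$ and $\lambda$ by $a\varrho f_i(x/\varrho)$, $\mathcal D(x/\varrho)$ and $a\varrho\lambda$. The scaled instance satisfies Assumption 2.1 with the prescribed $\sigma,L,\Delta$.

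For $C$ large enough, $m=\Theta(\nu)$. Also, $T=\Theta(H/\sqrt\nu)$ in case (a), while $T=\Theta(H)$ and $m\ge C_1\log(2T)$ in case (b). Subgradients are multiplied by $a$, and $\delta\le\varepsilon/L\le\varrho/2$. Under the budgets of Step 4 we would thus have $\mathbb E\varepsilon_R\ge ac_0/2=2\varepsilon$, a contradiction. ∎

### E.2. Proof of Theorem 6.2

We reduce from the NP-complete problem of deciding whether a graph $(V,E)$ has a cut with at least $k$ edges, where $1\le k\le|E|$. Use $q=|V|+1$ coordinates, indexed by $V\cup\{0\}$, and define
$$
W(z)=2|E|\sum_{i\in V}\big(|z_i|+|z_i-z_0|-|z_0|\big)+(2k-1)|z_0|-2\sum_{ij\in E}|z_i-z_j| .
$$
Let $S$ be a nonempty set of coordinates, with indicator vector $\mathbf 1_S$. If $0\notin S$, then $W(\mathbf 1_S)\ge2|E|$. If $0\in S$, then $W(\mathbf 1_S)=2k-1-2\operatorname{cut}(S\setminus\{0\})$. So $|W(\mathbf 1_S)|\ge1$ always, and a negative value occurs exactly in the yes-instances.

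Write $W$ as a sum of polynomially many terms $\pm|a^\top z|$, where $a^\top z$ is a coordinate or a difference of two coordinates. Substitute $z=\tanh x$ entrywise, and create one sample for each term. Its scalar output is $1+a^\top z/2\in(0,2)$ for a positive term, and $a^\top z/2\in(-1,1)$ for a negative term. With $\lambda=2$ and $f_i(x)=\|x\|^2/(16q)$, we get
$$
J_0(x)=\text{const}+W(\tanh x)+\frac{\|x\|^2}{16q}.
$$
The constants $n,L,\sigma,\Delta$ are polynomial in $q$ for $x^0=0$. A stationary point exists by coercivity.

Let $x\ne0$ and $\mu=\|x\|_\infty$. Since $J_0$ is even, we may assume that $S=\{i:x_i=\mu\}$ is nonempty. For small $|\theta|$, inspection of each term gives $W(z+\theta\mathbf 1_S)=W(z)+\theta W(\mathbf 1_S)$. Thus $J_0$ has a two-sided derivative along $\mathbf 1_S$, and every Fréchet subgradient $v$ at $x$ satisfies
$$
\langle v,\mathbf 1_S\rangle=W(\mathbf 1_S)\operatorname{sech}^2\mu+\frac{\mu|S|}{8q}.
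$$
We use three estimates.

- If $0<\mu\le1$, the absolute value of the right side is at least $\operatorname{sech}^21-1/8>1/4$.
- In a no-instance with $\mu>1$, the right side is at least $1/(8q)$.
- In a yes-instance, choose $S$ with $W(\mathbf 1_S)\le-1$. Every Fréchet subgradient $v$ at $0$ then has $\langle v,\mathbf 1_S\rangle\le-1$.

In each case $\|v\|\ge1/(8q^{3/2})>1/(9q^2)$. This bound passes to limiting subgradients on the open set $\{x\ne0\}$ in a no-instance, and on the open set $\{\|x\|_\infty<1\}$ in a yes-instance.

A $(1/3,1/(9q^2))$-near-stationary point therefore has $\|x\|_\infty\le1/3$ in a no-instance and $\|x\|_\infty\ge2/3$ in a yes-instance. Computing one decides the cut problem. ∎
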